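# Fair Selection in Every Matroid under Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair matroid selection, the elements of an unknown matroid arrive online, and an algorithm must accept an independent set while giving every element a chance of at least $1/f$. Offline, the best $f$ is essentially the arboricity $\alpha$. Banihashem, Hajiaghayi and Mittal obtained $f=O(\alpha\log k)$ for matroids of rank $k$, and $f=O(\alpha)$ for graphic matroids in random order. We give an $O(\alpha)$-fair random order algorithm for **every** matroid, which is optimal up to a constant factor. More strongly, each element is accepted with a constant fraction of its probability in the lexicographically max-min fair offline lottery. The algorithm knows only the number of elements and makes an expected polynomial number of independence queries. The main tool is a maximal inequality that lets one sample be reused for any number of adaptive rounds with no accumulation of error. We also obtain a rank-independent guarantee for $p$-matchoids.

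## 1 Introduction

In the *secretary problem* [Dyn63], candidates appear in random order and we try to hire the best one. The matroid secretary problem [BIK07] allows any independent set of candidates to be hired. Singla [Sin26] recently proved that a constant competitive ratio is possible for every matroid. Huang [Hua26] then showed that each element of the maximum weight basis can be accepted with probability $1/\mathrm e$ (see also [ABH⁺26]). These guarantees promise nothing to an element outside that basis.

Banihashem, Hajiaghayi and Mittal [BHM25] introduced *fair matroid selection*, which asks for a guarantee to everyone. There are no weights, and an algorithm is *$f$-fair* if it accepts every element with probability at least $1/f$. Their benchmark is the *arboricity* $\alpha$, the least number of independent sets that cover the matroid. They showed that the optimal offline fairness lies in $(\alpha-1,\alpha]$.

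Online, they achieved fairness $\lceil\alpha(\ln k+1)\rceil$ for matroids of rank $k$, even in adversarial order. They removed the logarithm for laminar matroids and, in random order, for graphic matroids. Both of these algorithms see a representation of the matroid. To our knowledge, no better bound has been published for general matroids in random order. This leaves the fair counterpart of the matroid secretary conjecture: *does every matroid admit $O(\alpha)$-fair selection in random order?*

Running a secretary algorithm on random weights does not answer this question. Consider the hat graph, which consists of an edge $g$ and $m$ disjoint two-edge paths joining its endpoints. Its arboricity is $2$. Under independent uniform weights, however, $g$ belongs to the maximum weight basis with probability only $\int_0^1(1-y^2)^m\,dy=O(m^{-1/2})$. An algorithm must recognize elements such as $g$ and give them priority. These elements may in turn endanger others, so the priorities can have $\Theta(\log k)$ levels.

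The difficulty is to learn all these levels from the early arrivals. Using a separate sample for each level costs a factor that grows with the rank. Using a single sample makes each level depend on the same data that is supposed to certify the next one.

### 1.1 Our contributions

We answer the question affirmatively. As in [BHM25], a random order algorithm is *oblivious* if it knows only the number of elements in advance.

**Theorem 1.** *There is an oblivious $9\mathrm e(6\alpha+1)$-fair algorithm for random order fair matroid selection on all matroids. It makes an expected polynomial number of independence queries, all on elements that have arrived.*

This is proven as Corollary 1. Arboricity is determined by the most crowded part of the matroid, and elements elsewhere may deserve much more than $1/\alpha$. The lexicographically max-min fair offline lottery accepts each element $g$ with probability $1/\alpha_g$, where $\alpha_g\le\alpha$ is defined in Section 2. The same algorithm approximates every coordinate of this lottery.

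**Theorem 2.** *The algorithm of Theorem 1 accepts every element $g$ with probability at least $1/(172\,\alpha_g)$.*

This is proven as Theorem 6, using two ideas. The first is a peeling process. We split one sample into random classes, and repeatedly remove the elements that are spanned by the surviving members of only a few classes. The classes are disjoint, so a counting argument forces $g$ out once there are $O(\alpha_g)$ of them. The order of removal supplies the weights for a secretary algorithm.

The second idea shows that this order remains valid for elements outside the sample. From the viewpoint of one class, the process learns that a set is *empty* of class members only when it throws that set away. We prove that every procedure with this property satisfies a maximal inequality whose error does not depend on the number of rounds (Theorem 4).

We finally consider $p$-matchoids, in which each element is constrained by at most $p$ matroids. The bound of [BHM25] is $\lceil\beta(p\ln k+1)\rceil$, where $\beta$ is the optimal offline fairness. In random order we remove the dependence on $k$, at the cost of a larger power of $p$.

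**Theorem 3.** *Given $p$ and oracle access to the individual matroids, there is an $O(p^3\beta)$-fair algorithm for random order fair selection on $p$-matchoids.*

This is proven as Theorem 7. We have not optimized constants, and for graphic matroids the $(4+o(1))\alpha$ bound of [BHM25] remains sharper. We do not determine whether $(1+o(1))\alpha$ is attainable in general. Our method does not apply to adversarial order.

**Map of the paper.** Section 2 gives the model and the benchmark. Section 3 states the maximal inequality, and Section 4 presents the algorithm. Appendix A discusses related work, Appendix B treats matchoids, and Appendix C contains the remaining proofs.

## 2 Characterizing Each Element's Share

Let $M=(E,\mathcal I)$ be a matroid with $n$ elements and rank function $r$. We assume that it has no loops, since a loop can never be accepted. Write $\operatorname{span}(A)=\{u:r(A+u)=r(A)\}$. A *flat* is a set equal to its span.

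The algorithm is told $n$ and then sees the elements in uniformly random order. It may query the independence of any set of arrived elements. It must accept or reject each element on arrival, keeping the accepted set independent.

Our benchmark comes from the classical principal partition.

**Definition 1.** *Let $D_0=\emptyset$. While $D_{j-1}\ne E$, let $D_j$ be the inclusion-maximal set $D\supsetneq D_{j-1}$ maximizing*
$$\frac{|D\setminus D_{j-1}|}{r(D)-r(D_{j-1})},$$
*and let $\lambda_j$ be the maximum value. The* local arboricity *of $g\in D_j\setminus D_{j-1}$ is $\alpha_g=\lambda_j$.*

Each $D_j$ is a flat, since replacing a set by its span cannot decrease the ratio. In particular, the denominators are positive. Maximality also gives $\lambda_1>\lambda_2>\cdots\ge1$. By Edmonds' covering theorem [Edm65], $\alpha=\lceil\lambda_1\rceil$. Thus
$$1\le\alpha_g\le\alpha\le n.$$

Fujishige [Fuj80] showed that $(1/\alpha_g)_{g\in E}$ is the lexicographically max-min optimal vector of marginals of a random basis. These shares cannot be improved, because every random independent set $S$ satisfies
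$$\sum_{u\in D_j}\Pr[u\in S]\le r(D_j)=\sum_{u\in D_j}\frac1{\alpha_u}.$$
An element can therefore exceed its share only at the expense of an element whose share is no larger.

We will use one property of this partition. Let $g\in D_j\setminus D_{j-1}$ and $W=D_{j-1}$. Then $W$ is a flat that does not contain $g$, and
$$|\operatorname{span}(A)\setminus W|\le\alpha_g\,|A\setminus W|\qquad\text{for every }A\subseteq E.\tag{1}$$
Indeed, the set $D=\operatorname{span}(A\cup W)$ satisfies $|D\setminus W|\le\lambda_j(r(D)-r(W))\le\lambda_j|A\setminus W|$.

## 3 Reusing One Sample

This section does not involve matroids. Let $\Omega$ be a finite set, and let $R\subseteq\Omega$ contain each point independently. The inclusion probabilities may differ between points.

**Definition 2.** *A* pruning procedure *maintains a set $U$, initially $\Omega$. It performs finitely many operations of the following two kinds, each chosen deterministically from the answers so far.*

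- *$\mathrm{Discard}(D)$, for $D\subseteq U$: remove $D$ from $U$ and learn $R\cap D$.*
- *$\mathrm{Test}(C)$, for $C\subseteq U$: learn whether $R\cap C$ is empty. If it is, remove $C$ from $U$. Otherwise leave $U$ unchanged.*

Such a procedure always knows $R\setminus U$. Everything it knows about $R\cap U$ is positive: certain sets are hit by $R$.

Let $\mathcal E\subseteq2^\Omega$ be *increasing*, meaning closed under taking supersets. For $U\subseteq\Omega$, define
$$\varphi(U)=\Pr[R'\cap U\notin\mathcal E],$$
where $R'$ is an independent copy of $R$. The reused sample is misleading if it fails to satisfy $\mathcal E$ on a set where a fresh sample would rarely fail. This is unlikely to happen even once.

**Theorem 4.** *For every pruning procedure, every increasing $\mathcal E$, and every $\varepsilon\ge0$,*
$$\Pr\big[\text{at some time, }\varphi(U)\le\varepsilon\text{ and }R\cap U\notin\mathcal E\big]\le\varepsilon.$$

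At one fixed time, this follows from Harris' inequality [Har60], as in standard exploration arguments in percolation. A union bound over times would lose the number of rounds. We instead compare the procedure with a cautious run that skips every test that could make $\varphi(U)$ exceed $\varepsilon$. Any misleading moment of the original run is still visible at the end of the cautious run, so one application of Harris' inequality suffices. The proof is in Appendix C.1.

## 4 Random Order Fair Matroid Selection

### 4.1 Learning levels

Algorithm 1 takes a sample $X\subseteq E$, an upper bound $n$ on $|E|$, and a threshold $\gamma\in(0,1)$. It assigns a level to every element, including those that have not arrived. In phase $i$, the sample is split into $2^i$ classes according to the prefixes of random labels.

---

**Algorithm 1:** Learning levels from a sample $X$.

1. Let $L$ be the least integer with $\gamma2^L>n$. Give each $u\in X$ an independent uniform label $c(u)\in\{0,1\}^L$. For $w\in\{0,1\}^L$, write
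$$X(w,i)=\{u\in X:c(u)\text{ and }w\text{ agree in their first }i\text{ bits}\}.$$
2. Set $H_0=E$, and set $F_0(w)=E$ for all $w$.
3. For $t=1,\dots,(L+1)(n+1)$, let $i(t)=\lfloor(t-1)/(n+1)\rfloor$ be the *phase* of round $t$, and set
$$F_t(w)=\operatorname{span}\big(X(w,i(t))\cap H_{t-1}\big)\quad\text{for all }w,$$
$$H_t=\{u\in E:u\in F_t(w)\text{ for at least a }\gamma\text{ fraction of all }w\}.$$
4. Draw an independent uniform $w^*\in\{0,1\}^L$. Define the *level* and *rate* of $u\in E$ by
$$\ell(u)=\min\{t:u\notin H_t\cap F_t(w^*)\},\qquad q(u)=\frac1{2^{i(\ell(u))}+1}.$$

---

These sets are stored implicitly. For each $t$ and $w$, we keep a basis of $X(w,i(t))\cap H_{t-1}$. For any arrived element, one independence query then decides membership in $F_t(w)$, and these answers decide membership in $H_t$. Since $2^L\le2n/\gamma$, building the bases and evaluating a level take a number of queries polynomial in $n/\gamma$.

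Our first lemma is deterministic.

**Lemma 1.** *For every sample and every outcome of Algorithm 1, each $g\in E$ has a well-defined level, and*
$$q(g)\ge\frac1{2\alpha_g/\gamma+1}.$$

To see why, suppose the process stalls. Every surviving sample element is then spanned by at least $\gamma2^i$ classes, although it belongs to only one. By (1), this is impossible outside $W$ once $\gamma2^i>\alpha_g$.

Our second lemma says that an unsampled element has a good chance of not being spanned by unsampled elements of the same or higher level.

**Lemma 2.** *Let $X$ contain each element independently with probability $1/2$. Fix $g\in E$ and condition on $g\notin X$. Given $X$ and the outcome of Algorithm 1, let $A$ contain each element of*
$$\{u\in E\setminus X:u\ne g,\ \ell(u)\ge\ell(g)\}$$
*independently with probability $q(g)$, and put $Z_g=\Pr_A[g\notin\operatorname{span}(A)]$. Then, for every $\varepsilon\ge0$,*
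$$\Pr[Z_g\le\varepsilon]\le\varepsilon+\gamma.$$

The intersection with $F_t(w^*)$ in the definition of the level is what makes the proof work. Computing this flat reveals that the class of $w^*$ has no surviving member outside it. Since all elements outside it receive their levels at once, the process is a pruning procedure for that class. With probability at least $1-\gamma$, the element $g$ receives its level because this class fails to span it. Theorem 4 transfers that failure to a fresh sample.

The lemmas are proven in Appendices C.2 and C.3.

### 4.2 General matroids

We use the following result to make the online decisions.

**Theorem 5** ([Hua26]; [ABH⁺26, Theorem 1.1])**.** *Suppose the elements of a matroid have fixed distinct nonnegative weights and arrive in uniformly random order. There is an online algorithm that accepts an independent set containing each element of the maximum weight basis with probability at least $1/\mathrm e$. It knows only the number of elements in advance, and makes an expected polynomial number of independence queries on arrived elements.*

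---

**Algorithm 2:** Random order fair selection on general matroids.

1. Draw $N\sim\operatorname{Bin}(n,1/2)$. Reject the first $N$ arrivals, and call this set $X$.
2. Run Algorithm 1 on $X$ with $\gamma=1/3$.
3. Start the algorithm of Theorem 5 for $n-N$ elements.
4. When $u$ arrives, declare it *active* with probability $q(u)$, and draw $y_u$ uniformly from $(0,1)$. Give $u$ weight $\ell(u)+y_u$ if it is active, and weight $y_u$ otherwise. Pass it to the secretary algorithm and follow that algorithm's decision.

---

**Theorem 6.** *Algorithm 2 is oblivious, accepts an independent set, and makes an expected polynomial number of queries. It accepts each $g\in E$ with probability at least*
$$\frac1{9\mathrm e(6\alpha_g+1)}\ge\frac1{172\,\alpha_g}.$$

**Corollary 1.** *Algorithm 2 is $9\mathrm e(6\alpha+1)$-fair on every matroid of arboricity $\alpha$.*

Both are proven in Appendix C.4. Theorem 5 affects only the constant. Lemma 3 below, which we prove in full, can replace it with $4$ in place of $\mathrm e$.

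## A Further Related Work

**Online selection problems.** The closest predecessor of Algorithm 1 is the graphic algorithm of [BHM25], which learns a degeneracy ordering by peeling a sample. Its analysis isolates the sampled edges leaving a single vertex, a device with no evident counterpart in general matroids.

The idea of protecting easily spanned elements through a nested chain is due to Feldman, Svensson and Zenklusen [FSZ16], in the setting of contention resolution. For a known matroid, such chains can be learned from polylogarithmically many samples of the active set [FLT⁺24, FSZ25], and $\Omega(\log k)$ samples are necessary [FLT⁺24]. That lower bound concerns arbitrary unknown activation probabilities. Our sample is a subset of a ground set satisfying (1), and Lemma 1 relies on this deterministic restriction.

For linear matroids, Bérczi et al. [BDL⁺26] control the expected intersection of the accepted span with every subspace. Their method extends beyond fixed additive weights, but uses the modularity of subspaces, which general matroids lack.

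**Fairness.** García-Soriano and Bonchi [GB18] study max-min fair lotteries for matchings and matroids offline. The principal partition was used for secretary problems with randomly assigned weights by Soto [Sot13], and for unknown matroids by Santiago, Sergeev and Zenklusen [SSZ23]. Those results bound total weight rather than the probability of each element.

## B Fair Matchoid Selection

A $p$-matchoid on $E$ consists of loopless matroids $M_a=(E_a,\mathcal I_a)$, with each element belonging to between $1$ and $p$ of the sets $E_a$. A set $S$ is feasible if $S\cap E_a\in\mathcal I_a$ for all $a$. We assume that an arriving element reveals which matroids contain it, and that each matroid can be queried on arrived elements.

Let $\alpha_g$ now denote the largest local arboricity of $g$ among the matroids containing it. Any $\beta$-fair lottery satisfies $|D|/\beta\le r_a(D)$ for all $D\subseteq E_a$. Hence $\alpha_g\le\beta$.

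**Theorem 7.** *There is a random order algorithm for $p$-matchoids, knowing only $n$ and $p$ in advance, that accepts each $g$ with probability at least $1/(576\,p^3\alpha_g)$. In particular, it is $576\,p^3\beta$-fair.*

We first need a selection rule. Its proof is Singla's reversible update argument [Sin26, ABH⁺26], applied to a random fraction of the elements. Those papers also extend the argument to matroid intersections with a total weight objective.

Suppose a set $V\subseteq E$ of known size arrives in random order, and each matroid has its own fixed distinct weights, revealed on arrival. For $C\subseteq V$, let $B_a(C)$ be the maximum weight basis of $C\cap E_a$ in $M_a$.

**Lemma 3.** *There is an online algorithm that accepts a feasible set and has the following guarantee. If $g\in B_a(V)$ for every $a$ with $g\in E_a$, then $g$ is accepted with probability at least $1/(4p)$.*

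*Proof.* Independently mark each of $|V|$ positions as *fixed*, *early* or *late*, with probabilities $1-1/p$, $1/(2p)$ and $1/(2p)$. Fill the fixed and early positions, in order, with the first arrivals, and reject those elements. The remaining arrivals fill the late positions in order. The resulting ordering $\pi$ of $V$ is uniform, and the marks of the elements are independent of each other and of $\pi$.

Let $J$ be the set of early and late elements. Initialize $C$ to the fixed and early elements, and process $J$ in the order $\pi$. When processing $u$, let $P$ be the previously processed elements and let $C'=C\triangle\{u\}$. Replace $C$ by $C'$ if
$$B_a(C')\cap P=B_a(C)\cap P\quad\text{for all }a.\tag{2}$$
Accept $u$ if it is late, (2) holds, and $u\in B_a(C')$ for every matroid containing it. By (2), the accepted elements of $E_a$ always stay in $B_a(C)$. The output is therefore feasible.

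Fix $J\ni g$ and $\pi$. Initially, $C\cap J$ is a uniform subset of $J$. Condition (2) is symmetric in $C$ and $C'$, so each step is an involution on the possible values of $C$. It therefore preserves their distribution. Let $C^*$ be the value of $C$ just before $g$ is processed. We have shown that, conditional on $g\in J$, the triple $(J,\pi,C^*)$ has the same law as the triple formed with the initial $C$.

The element $g$ is late exactly when $g\in J$ and $g\notin C^*$, which has probability $1/(2p)$. Condition on this event and on $C^*$. Each $u\in C^*$ then belongs to $J$ with probability $1/(2p-1)$, and independently precedes $g$ with probability $1/2$.

Consider a matroid containing $g$. An element belongs to a maximum weight basis exactly when the heavier elements do not span it. Hence $g\in B_a(C^*+g)$ and $B_a(C^*+g)-g\subseteq B_a(C^*)$. The rank does not decrease, so at most one element leaves this basis. The bases of the other matroids are unchanged.

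Thus (2) fails only if one of at most $p$ elements, determined by $C^*$, has already been processed. This has probability at most $p/(2(2p-1))\le1/2$. ∎

*Proof of Theorem 7.* Take a sample $X$ as in Algorithm 2, and put $m=4p$. For each $a$, run Algorithm 1 on $M_a$ with sample $X\cap E_a$ and $\gamma=1/m$, obtaining $\ell_a$ and $q_a$. Activate each $u\in V=E\setminus X$ independently with probability $\min_{a:u\in E_a}q_a(u)/m$. Define the weights in $M_a$ from $\ell_a$ as in Algorithm 2, and apply Lemma 3.

Condition on $g\notin X$, and fix a matroid $M_a$ containing $g$. Let $Z$ be the variable of Lemma 2 for this matroid. Let $Z'$ be defined in the same way, but with inclusion probability $q_a(g)/m$. The union of $m$ independent samples at this lower rate has rate at most $q_a(g)$. If the union does not span $g$, then none of the $m$ samples does. Hence $Z\le(Z')^m$, and
$$\mathbb E[Z']\ge\int_0^1\Pr[Z>y^m]\,dy\ge1-\frac1m-\frac1{m+1}\ge1-\frac1{2p}.$$

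Every $u\in V\cap E_a$ with $\ell_a(u)\ge\ell_a(g)$ is active with probability at most $q_a(g)/m$. So the active elements of this kind, other than $g$, span $g$ in $M_a$ with probability at most $1/(2p)$. By a union bound, with probability at least $1/2$ this happens in no matroid containing $g$.

Given the levels and all other activations, Lemma 1 shows that $g$ is active with probability at least $1/(4p(8p\alpha_g+1))$. If both events occur, $g$ satisfies the hypothesis of Lemma 3. Including the factor $\Pr[g\notin X]=1/2$, it is accepted with probability at least
$$\frac12\cdot\frac12\cdot\frac1{4p(8p\alpha_g+1)}\cdot\frac1{4p}\ge\frac1{576\,p^3\alpha_g}.\qquad∎$$

## C Omitted proofs

### C.1 The maximal inequality

Harris' inequality [Har60] states that, under a product distribution on subsets of a finite set, an increasing event $\mathcal A$ and a decreasing event $\mathcal B$ satisfy $\Pr[\mathcal A\cap\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B]$.

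*Proof of Theorem 4.* Call a set $U$ *safe* if $\varphi(U)\le\varepsilon$. Since $\mathcal E$ is increasing, supersets of safe sets are safe. We may assume that $\Omega$ is safe, as otherwise the event in the theorem is empty.

View the procedure as a finite decision tree, and let $U_v$ be the set maintained at node $v$. Define the *cautious run* on $R$ to follow this tree from the root, with two changes.

- At $\mathrm{Discard}(D)$, if $U\setminus D$ is not safe, halt.
- At $\mathrm{Test}(C)$, if $U\setminus C$ is not safe, take the branch "nonempty" without consulting $R$. If the tree has no such branch, halt.

All other operations are answered truthfully, and the run also halts at a leaf. Its final set $U^\dagger$ is always safe.

We first claim that
$$\Pr[R\cap U^\dagger\notin\mathcal E]\le\varepsilon.\tag{3}$$
Fix a node $v$ at which the cautious run can halt. The event $\mathcal A_v$ of reaching $v$ is the conjunction of the truthfully answered operations on the path to $v$. Discards and tests answered "empty" concern only points outside $U_v$. Tests answered "nonempty" are increasing events. Skipped tests impose no condition.

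Thus, for every fixed value of $R\setminus U_v$, the event $\mathcal A_v$ is increasing in $R\cap U_v$. The event $R\cap U_v\notin\mathcal E$ is decreasing and has probability $\varphi(U_v)$. Applying Harris' inequality and averaging over $R\setminus U_v$ gives
$$\Pr[\mathcal A_v\text{ and }R\cap U_v\notin\mathcal E]\le\varphi(U_v)\Pr[\mathcal A_v]\le\varepsilon\Pr[\mathcal A_v].$$
Summing over the halting nodes proves (3).

Now suppose the original run on $R$ reaches a node $v$ with $U_v$ safe and $R\cap U_v\notin\mathcal E$. All earlier sets on its path contain $U_v$, so they are safe. No discard on this path therefore halts the cautious run. Any test on the path that the cautious run skips was answered "nonempty" in the original run, since the other answer would have produced an unsafe set.

Hence the cautious run also reaches $v$, and $U^\dagger\subseteq U_v$. As $\mathcal E$ is increasing, $R\cap U^\dagger\notin\mathcal E$. The theorem follows from (3). ∎

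### C.2 Every element leaves early

We first observe that
$$F_t(w)\subseteq F_{t-1}(w)\quad\text{and}\quad H_t\subseteq H_{t-1}\qquad\text{for all }t\ge1\text{ and all }w.\tag{4}$$
This is clear for $t=1$. For $t>1$, induction and $i(t)\ge i(t-1)$ give
$$X(w,i(t))\cap H_{t-1}\subseteq X(w,i(t-1))\cap H_{t-2}.$$
Taking spans proves the first inclusion, which implies the second.

*Proof of Lemma 1.* Let $i$ be the least integer with $\gamma2^i>\alpha_g$. Since $1\le\alpha_g\le n$, we have $1\le i\le L$ and $2^i\le2\alpha_g/\gamma$.

Phase $i$ has $n+1$ rounds. By (4), one of these rounds $t$ satisfies $H_t=H_{t-1}$. Let $W$ be the flat associated with $g$ in (1), and put $Y=(X\cap H_t)\setminus W$.

Choose one string $w$ for each of the $2^i$ prefixes of length $i$. The corresponding classes $X(w,i)$ partition $X$. Every element of $Y$ lies in at least $\gamma2^i$ of the corresponding flats $F_t(w)$. Therefore, by (1),
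$$\gamma2^i|Y|\le\sum_w|F_t(w)\setminus W|\le\alpha_g\sum_w\big|(X(w,i)\cap H_{t-1})\setminus W\big|=\alpha_g|Y|.$$
Since $\gamma2^i>\alpha_g$, the set $Y$ is empty.

It follows that $X\cap H_{t-1}\subseteq W$. As $W$ is a flat, every $F_t(w)$ is contained in $W$, and so is $H_t$. In particular, $g\notin H_t$. Thus $\ell(g)\le t$, and $q(g)\ge1/(2^i+1)\ge1/(2\alpha_g/\gamma+1)$. ∎

### C.3 The levels are valid outside the sample

*Proof of Lemma 2.* All probabilities are conditional on $g\notin X$. Let $\Gamma$ be the event that $g\notin F_{\ell(g)}(w^*)$. It suffices to prove
$$\Pr[\Gamma]\ge1-\gamma\qquad\text{and}\qquad\Pr[\Gamma\text{ and }Z_g\le\varepsilon]\le\varepsilon.$$

**Step 1: $\Gamma$ is likely.** Fix $X$ and the labels. Let $s$ be the first round with $g\notin H_s$, which exists by the proof of Lemma 1. It does not depend on $w^*$. By the definition of $H_s$, we have $g\notin F_s(w^*)$ with probability at least $1-\gamma$. In that case $g$ leaves the chain $F_t(w^*)$ no later than it leaves the chain $H_t$, so $\Gamma$ holds.

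**Step 2: encoding the sample by independent points.** From now on fix $w^*$, and let $X$ and the labels be random. For $u\ne g$, define its *depth* $d(u)$ to be $\infty$ if $u\notin X$. Otherwise, let $d(u)$ be the length of the longest common prefix of $c(u)$ and $w^*$. The depths are independent, with
$$\Pr[d(u)=\infty]=\tfrac12,\qquad\Pr[i\le d(u)\le L]=2^{-i-1}\quad(0\le i\le L).$$

Let $\Omega=(E-g)\times\{0,\dots,L\}$. Include each $(u,j)$ in $R$ independently with probability $\Pr[d(u)=j\mid d(u)\ge j]$. We can then generate the depths by
$$d(u)=\min\{j:(u,j)\in R\},\qquad\min\emptyset=\infty.$$
For every $i\le L$, this representation satisfies
$$\Pr\big[(u,j)\in R\text{ for some }j\ge i\big]=\Pr[d(u)\le L\mid d(u)\ge i]=\frac1{2^i+1}.\tag{5}$$

A finite depth determines the label up to and including its first disagreement with $w^*$. Take any later bits from an independent uniform string $z(u)\in\{0,1\}^L$, and condition on all these strings. The run of Algorithm 1 is now a deterministic function of $R$.

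**Step 3: simulation by a pruning procedure.** For each round $t$, define
$$P_t=\{u\ne g:u\in H_{t-1}\cap F_{t-1}(w^*),\ d(u)\ge i(t)\},\qquad U_t=P_t\times\{i(t),\dots,L\}.$$
For $S\subseteq\Omega$, write $\operatorname{pr}(S)$ for its set of first coordinates. By (4),
$$X(w^*,i(t))\cap H_{t-1}\subseteq F_t(w^*)\subseteq F_{t-1}(w^*).$$
Consequently,
$$\operatorname{pr}(R\cap U_t)=X(w^*,i(t))\cap H_{t-1}.\tag{6}$$

We construct a pruning procedure that starts round $t$ with $U=U_t$ and with knowledge of $H_{t-1}$. It is used only in the analysis, so it may know all of $M$ and need not be efficient. The claim holds initially, since $U_1=\Omega$ and $H_0=E$. In round $t$, with $i=i(t)$, it acts as follows.

1. All points $(u,j)$ with $j<i$ lie outside $U$. The procedure therefore knows every element of depth less than $i$, together with its label. It computes $F_t(w)$ for every $w$ whose prefix of length $i$ differs from that of $w^*$.
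2. It goes through all flats $Q$ of $M$ in a fixed order, and performs $\mathrm{Test}(\{(u,j)\in U:u\notin Q\})$. Tests never remove points of $R$. By (6), the answer is therefore "empty" exactly when $Q\supseteq F_t(w^*)$. The procedure thus learns $F_t(w^*)$ and ends with $U=(P_t\cap F_t(w^*))\times\{i,\dots,L\}$.
3. It now knows every $F_t(w)$, so it computes $H_t$. It discards the remaining points of all elements outside $H_t$.
4. If the next round begins phase $i+1$, it discards the remaining points with second coordinate $i$. This reveals which elements have depth $i$. It then discards all remaining points of those elements.

The resulting set is $U_{t+1}$, as required.

**Step 4: applying the maximal inequality.** The family
$$\mathcal E=\{S\subseteq\Omega:g\in\operatorname{span}(\operatorname{pr}(S))\}$$
is increasing. Put $t=\ell(g)$. By (5), $\varphi(U_t)$ is the probability that an independent sample of $P_t$ at rate $q(g)$ does not span $g$.

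Every $u\notin X$ with $u\ne g$ and $\ell(u)\ge t$ belongs to $P_t$, since its depth is infinite. Hence $\varphi(U_t)\le Z_g$. Moreover, (6) shows that $\Gamma$ implies $R\cap U_t\notin\mathcal E$.

So if $\Gamma$ holds and $Z_g\le\varepsilon$, the procedure passes through a set $U$ with $\varphi(U)\le\varepsilon$ and $R\cap U\notin\mathcal E$. By Theorem 4, this has probability at most $\varepsilon$. Averaging over the strings $z(u)$ and over $w^*$ completes the proof. ∎

### C.4 Analysis of Algorithm 2

*Proof of Theorem 6 and Corollary 1.* As in the sampling model of [BHM25], the prefix $X$ contains each element independently with probability $1/2$. Given $X$, the set $V=E\setminus X$ arrives in uniformly random order.

We may regard the activation coins and the numbers $y_u$ as drawn in advance for each element. The weights are then independent of the order of $V$, and they are almost surely distinct. Theorem 5 therefore applies to the restriction of $M$ to $V$. This gives independence of the output. Together with the implementation in Section 4.1, it also gives the query bound.

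Fix $g$ and condition on $g\notin X$. By Lemma 2 with $\gamma=1/3$,
$$\mathbb E[Z_g]=\int_0^1\Pr[Z_g>\varepsilon]\,d\varepsilon\ge\int_0^{2/3}\left(\tfrac23-\varepsilon\right)d\varepsilon=\tfrac29.$$

Now also fix $X$ and the outcome of Algorithm 1. Let $A'$ consist of the active elements $u\in V-g$ with $\ell(u)\ge\ell(g)$. These elements are activated independently, with probabilities $q(u)\le q(g)$. Hence $A'$ can be coupled as a subset of the set $A$ in Lemma 2, and
$$\Pr[g\notin\operatorname{span}(A')]\ge Z_g.$$
Independently of $A'$, the element $g$ is active with probability $q(g)\ge1/(6\alpha_g+1)$, by Lemma 1.

Levels are positive integers. So if $g$ is active, every heavier element belongs to $A'$. If in addition $g\notin\operatorname{span}(A')$, then $g$ is in the maximum weight basis of $V$, and it is accepted with probability at least $1/\mathrm e$. Removing the conditioning gives
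$$\Pr[g\text{ is accepted}]\ge\frac12\cdot\frac29\cdot\frac1{6\alpha_g+1}\cdot\frac1{\mathrm e}=\frac1{9\mathrm e(6\alpha_g+1)}.$$
This is at least $1/(172\,\alpha_g)$, because $\alpha_g\ge1$ and $63\mathrm e<172$. The corollary follows from $\alpha_g\le\alpha$. ∎
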